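\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm, mathtools, natbib}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\Gobs}{\bm G_n^{\mathrm{obs}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vect}{vec}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Asymptotic Normality for Network-Adjusted GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of \citet{hoshino}.
The theorem states that, in a linear spatial autoregressive model with a mismeasured network, the network-adjusted GMM estimator is consistent for its pseudo-true value and asymptotically normal around it, even when the misspecification is not local.
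Completing one square splits the sample criterion exactly into the population criterion, a term linear in the sampling error, and a quadratic remainder.
Consistency, the linear representation of the estimator, and the variance formula all follow from this identity, with no expansion of the random weight matrix.
The required central limit theorem is proved directly, under weaker conditions on the errors and without a lower bound on the variance.
\end{abstract}

\section{Introduction}

Estimates of peer effects rest on a network that is seldom known exactly.
The network-adjusted generalized method of moments (NA-GMM) of \citet{hoshino} lets the doubtful entries of the interaction matrix move, at a quadratic cost, toward a better fit of the moments.
The main result of that paper, Theorem 4.3, concerns linear spatial autoregressive (SAR) models.\footnote{
All result numbers and comparisons refer to the July 2026 version of \citet{hoshino}.
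A revision dated December 2026 contains further results on bias.}
It shows that the estimator is asymptotically normal around a pseudo-true value under general misspecification.

The difficulty is familiar from the literature on misspecified GMM (e.g., \citealp{hall, hansen, kang}).
When the population moments do not vanish, sampling errors in the Jacobian and in an estimated weight matrix matter at first order.
In NA-GMM, the weight matrix is the inverse of a random matrix that also depends on the parameter.
The original proof therefore establishes uniform laws of large numbers for the moments, the criterion, the weight matrix, and two derivatives of that matrix.
It then proves convergence of the sample Hessian and linearizes the score by expanding three triple products term by term.
Normality comes from the central limit theorem (CLT) of \citet{kp}.

We ask how much of this work is needed, and find that one identity replaces all of it except the CLT.
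The criterion has the form $q^\top A^{-1}q$, where $q$ and $A$ are affine in a statistic of fixed dimension.
For every vector $\lambda$,
\begin{align}\label{eq:square}
    q^\top A^{-1}q = \left(2\lambda^\top q-\lambda^\top A\lambda\right) + (q-A\lambda)^\top A^{-1}(q-A\lambda).
\end{align}
Take the non-random vector $\lambda=(\bbE[A])^{-1}\bbE[q]$.
The first term is then affine in the statistic, and its mean is the population criterion.
The second term is of order $n^{-1}$, because $q-A\lambda$ has mean zero.
The random inverse occurs only in the second term, so we only need to bound it.

The ingredients have earlier sources.
Identity \eqref{eq:square} is classical, and it underlies the representation of continuous-updating GMM as generalized empirical likelihood in \citet{ns}.
Working around the population multiplier under misspecification is also standard in that literature (e.g., \citealp{schennach}).
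From \citet{hoshino} we keep the choice of statistic, its representation as a linear--quadratic form, and the device of treating the two blocks of the parameter in turn for consistency.
Our CLT is a variant of that of \citet{kp}, proved by the method of \citet{stein} and \citet{tikhomirov} with a Stein coupling in the sense of \citet{chen}.
Stein's method has been applied to quadratic forms before (e.g., \citealp{shao}), and we include this step only to make the argument complete.

\begin{flushleft}\textbf{Paper Outline.}\end{flushleft}

Section \ref{sec:model} defines the estimator and states the decomposition of its criterion.
Section \ref{sec:asymp} gives the assumptions and the theorem, and compares them with the originals.
Section \ref{sec:conclude} offers closing remarks.
The proofs are in Appendix \ref{app}, and they use only textbook facts.

\begin{flushleft}\textbf{Notation.}\end{flushleft}

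Let $[n]\coloneqq\{1,\ldots,n\}$ and $\|x\|_A^2\coloneqq x^\top Ax$.
The Euclidean norm is $\|\cdot\|$.
The largest absolute column and row sums of a matrix are $\|\cdot\|_1$ and $\|\cdot\|_\infty$.
``Bounded'' always means uniformly in $n$ and in the unit indices, and $c$ stands for constants with the same uniformity.
Conditions need only hold for large $n$.
The penalty $\rho>0$ is fixed and is omitted from subscripts.

\section{Network-Adjusted GMM in SAR Models}\label{sec:model}

\subsection{Setup}

The outcomes $\bm Y_n=(Y_1,\ldots,Y_n)^\top$ satisfy
\[
    \bm Y_n=\alpha_0\bm G_n\bm Y_n+\bm X_n\beta_0+\bm\varepsilon_n .
\]
The researcher sees $\Gobs$ in place of $\bm G_n$, and has instruments $\bm Z_n=(Z_1,\ldots,Z_n)^\top$ with $Z_i\in\bbR^{d_\mu}$.
The set $\calU(i)\subset[n]$ lists the doubtful entries in row $i$ of $\Gobs$, and $m\coloneqq\sum_i|\calU(i)|>0$.
The networks, covariates, instruments, and sets $\calU(i)$ are non-random.

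For $\theta=(\alpha,\beta^\top)^\top\in\bbR^{d_\theta}$, the sample moments are
\[
    \bar q_n(\theta)\coloneqq n^{-1}\bm Z_n^\top\bm Y_n-\alpha\pi_n-P_n\beta,
    \qquad \pi_n\coloneqq n^{-1}\bm Z_n^\top\Gobs\bm Y_n,
    \qquad P_n\coloneqq n^{-1}\bm Z_n^\top\bm X_n .
\]
Let $\Gamma_n$ be the $d_\mu\times m$ matrix with columns $n^{-1}Z_iY_j$, for $i\in[n]$ and $j\in\calU(i)$.
Given a non-random symmetric positive definite matrix $\Omega_n$, the NA-GMM estimator $\hat\theta_n$ is a measurable minimizer, over a compact set $\Theta$, of
\begin{align}\label{eq:Q}
    Q_n(\theta)\coloneqq\inf_{\bm d\in\bbR^m}\left\{\|\bar q_n(\theta)-\alpha\Gamma_n\bm d\|_{\Omega_n}^2+\frac{\rho}{m}\|\bm d\|^2\right\}.
\end{align}
To define its target, put $A_n(\alpha)\coloneqq\Omega_n^{-1}+\alpha^2\Xi_n$, where
\begin{align}\label{eq:Xi}
    \Xi_n\coloneqq\frac m\rho\Gamma_n\Gamma_n^\top=\frac1n\sum_{j\in[n]}C_jY_j^2,
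    \qquad C_j\coloneqq\frac{m}{\rho n}\sum_{i:\,j\in\calU(i)}Z_iZ_i^\top .
\end{align}
Let $\Psi_n(\alpha)\coloneqq A_n(\alpha)^{-1}$, $\Psi_n^*(\alpha)\coloneqq(\bbE[A_n(\alpha)])^{-1}$, and $\varphi_n(\theta)\coloneqq\bbE[\bar q_n(\theta)]$.
The pseudo-true value $\theta_n^*=(\alpha_n^*,\beta_n^{*\top})^\top$ minimizes $Q_n^*(\theta)\coloneqq\|\varphi_n(\theta)\|^2_{\Psi_n^*(\alpha)}$ over $\Theta$.

\subsection{An exact decomposition of the criterion}

Consider the statistic and its sampling error
\[
    T_n\coloneqq(\bar q_n(\theta_0),\pi_n,\Xi_n),\qquad \Delta_n\coloneqq T_n-\bbE[T_n].
\]
By a \emph{triple} $h=(h_1,h_2,h_3)$ we mean two vectors and a symmetric matrix of these sizes.
We identify it with the column vector that stacks $h_1$, $h_2$, and $\vect(h_3)$.
With $\lambda_n(\theta)\coloneqq\Psi_n^*(\alpha)\varphi_n(\theta)$, define two non-random linear functions of $h$:
\begin{align*}
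    \ell_n(\theta;h)&\coloneqq2\lambda_n(\theta)^\top\{h_1+(\alpha_0-\alpha)h_2\}-\alpha^2\lambda_n(\theta)^\top h_3\lambda_n(\theta),\\
    r_n(\theta;h)&\coloneqq h_1+(\alpha_0-\alpha)h_2-\alpha^2h_3\lambda_n(\theta).
\end{align*}

\begin{lemma}[Exact decomposition]\label{lem:decomp}
For every $\theta\in\bbR^{d_\theta}$,
\[
    Q_n(\theta)=Q_n^*(\theta)+\ell_n(\theta;\Delta_n)+\|r_n(\theta;\Delta_n)\|^2_{\Psi_n(\alpha)} .
\]
\end{lemma}

Appendix \ref{app:decomp} derives this from \eqref{eq:square}.

\section{Asymptotic Properties of the Estimator}\label{sec:asymp}

\subsection{Assumptions}

\begin{assumption}[Errors]\label{as:error}
The errors $\varepsilon_i$ are independent with mean zero, and the family $\{\varepsilon_i^4\}$ is uniformly integrable.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bound}
(i) The entries of $\bm X_n$ and $\bm Z_n$ are bounded.
(ii) The inverse $\bm M_n\coloneqq(I_n-\alpha_0\bm G_n)^{-1}$ exists, and $\bm M_n$ and $\Gobs$ are bounded in $\|\cdot\|_1$ and $\|\cdot\|_\infty$.
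(iii) The numbers $|\calU(i)|$ and $|\{i:j\in\calU(i)\}|$ are bounded.
(iv) The matrices $\Omega_n$ and $\Omega_n^{-1}$ are bounded.
\end{assumption}

\begin{assumption}[Variance]\label{as:var}
The limit $\Sigma\coloneqq\lim_{n\to\infty}n\Var(T_n)$ exists. It may be singular.
\end{assumption}

\begin{assumption}[Identification]\label{as:ident}
(i) The eigenvalues of $P_n^\top\Psi_n^*(\alpha_n^*)P_n$ are at least $c_\beta>0$.
(ii) For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $n$,
\[
    \inf_\beta Q_n^*(\alpha,\beta)-\inf_\beta Q_n^*(\alpha_n^*,\beta)\ge c_\epsilon
\]
whenever $\alpha$ is the first coordinate of a point of $\Theta$ and $|\alpha-\alpha_n^*|\ge\epsilon$.
The infima may be taken either over all $\beta$ or over the sections of $\Theta$.
\end{assumption}

\begin{assumption}[First-order conditions]\label{as:foc}
One of the following holds.
(a) The distance from $\theta_n^*$ to the boundary of $\Theta$ is bounded away from zero.
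(b) We have $\partial_\theta Q_n^*(\theta_n^*)=\bm0$ and $\Pr\{\partial_\theta Q_n(\hat\theta_n)=\bm0\}\to1$.
\end{assumption}

Assumptions \ref{as:error}--\ref{as:ident} follow from those of Theorem 4.3 in \citet{hoshino}.
Assumption \ref{as:error} weakens Assumption 4.2.1 there, which requires identically distributed errors with more than four moments.
Assumption \ref{as:bound} follows from Assumptions 4.1.3 and 4.2.2--4.2.4, since the instruments there are $\bm Z_n=(\Gobs\bm X_n,\bm X_n)$.
Assumption \ref{as:ident} is contained in Assumption 4.2.5.

Assumption 4.2.6 there requires $n\Var(v^\top T_n)$ to converge for every unit vector $v$.
By polarization, this is our Assumption \ref{as:var}, and $\Sigma$ is the matrix called $\Sigma_\rho^{\mathrm{SAR}}$ there.
That assumption also requires a positive lower bound for every $v$, which we drop.
Read literally, the bound cannot hold: since $\Xi_n$ is symmetric, $v^\top T_n=0$ when $v$ stacks $\bm 0$, $\bm 0$, and a vectorized antisymmetric matrix.

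\begin{remark}[On Assumption \ref{as:foc}]
Condition (b) is not listed in the original statement, but the original proof takes it for granted in its opening lines.
It cannot be avoided: if $\Theta$ is convex, then a nondegenerate normal limit for $\sqrt n(\hat\theta_n-\theta_n^*)$ implies (b).
To see this, suppose that $\theta_n^*$ is within $c/\sqrt n$ of the boundary along a subsequence.
Supporting hyperplanes give unit vectors $u_n$ with $\sqrt n\,u_n^\top(\hat\theta_n-\theta_n^*)\le c$.
Passing to a limit point of $u_n$ confines the normal limit to a half-space, which is impossible.
Thus $\sqrt n$ times the distance to the boundary diverges.
Both $\theta_n^*$ and, with probability tending to one, $\hat\theta_n$ are then interior minimizers.
\end{remark}

\subsection{Consistency and asymptotic normality}

The only probabilistic input is the following lemma.

\begin{lemma}[CLT]\label{lem:clt}
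Under Assumptions \ref{as:error}--\ref{as:var}, $\bbE[T_n]$ is bounded and $\sqrt n\Delta_n\overset{d}{\to}N(\bm0,\Sigma)$.
\end{lemma}

Let $H_n^*\coloneqq\partial_{\theta\theta^\top}Q_n^*(\theta_n^*)$, and let $\calJ_n$ be any non-random matrix such that
\begin{align}\label{eq:J}
    \calJ_nh=\partial_\theta\ell_n(\theta_n^*;h)\quad\text{for all triples }h.
\end{align}

\begin{theorem}[\citealp{hoshino}, Theorem 4.3]\label{thm:main}
Under Assumptions \ref{as:error}--\ref{as:foc}, $\hat\theta_n-\theta_n^*=o_P(1)$.
If moreover $H_n^*\to H^*$ with $H^*$ nonsingular, and $\calJ_n\to\calJ$, then
\[
    \sqrt n(\hat\theta_n-\theta_n^*)=-(H^*)^{-1}\calJ\sqrt n\Delta_n+o_P(1)
    \overset{d}{\to}N\left(\bm0,\,(H^*)^{-1}\calJ\Sigma\calJ^\top(H^*)^{-1}\right).
\]
\end{theorem}

\begin{remark}[Agreement with the original variance]
Let $\Pi_n\coloneqq(\pi_n,P_n)$, $e_1\coloneqq(1,0,\ldots,0)^\top$, and $\dot\Psi_n^*\coloneqq\partial_\alpha\Psi_n^*=-2\alpha\Psi_n^*\bbE[\Xi_n]\Psi_n^*$.
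Then $\partial_{\theta^\top}\lambda_n=\dot\Psi_n^*\varphi_ne_1^\top-\Psi_n^*\bbE[\Pi_n]$, and the product rule gives
\[
    \partial_\theta\ell_n(\theta;h)
    =2\left(e_1\varphi_n^\top\dot\Psi_n^*-\bbE[\Pi_n]^\top\Psi_n^*\right)\left\{h_1+(\alpha_0-\alpha)h_2-\alpha^2h_3\lambda_n\right\}
    -2e_1\lambda_n^\top(h_2+\alpha h_3\lambda_n).
\]
Multiplying out yields eight terms.
At $\theta=\theta_n^*$, these are the nine terms that define $\calJ_{n,\rho}$ at the end of Appendix B of \citet{hoshino}, where the two terms in $\alpha^3$ coincide because $h_3$ is symmetric.
Hence $\calJ_{n,\rho}$ satisfies \eqref{eq:J}, and Theorem \ref{thm:main} delivers exactly the original limit.
\end{remark}

\section{Conclusion}\label{sec:conclude}

Completing the square at the population multiplier shows that the NA-GMM criterion is a linear perturbation of its population version, up to a term of order $n^{-1}$.
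The main theorem of \citet{hoshino} then follows from one CLT and one Taylor expansion.
The limiting variance still involves the unobserved $\bm G_n$ and $\theta_0$, so the problem of feasible inference raised in that paper is not resolved here.

\appendix
\section{Technical Appendix}\label{app}

\subsection{Proof of Lemma \ref{lem:decomp}}\label{app:decomp}

Fix $\theta$, and write $q=\bar q_n(\theta)$, $A=A_n(\alpha)$, and $u=A^{-1}q$.
At $\bm d=(m/\rho)\alpha\Gamma_n^\top u$ we have $q-\alpha\Gamma_n\bm d=\Omega_n^{-1}u$.
The gradient of the convex objective in \eqref{eq:Q} at this point is $-2\alpha\Gamma_n^\top u+2(\rho/m)\bm d=\bm0$.
Hence
\[
    Q_n(\theta)=u^\top\Omega_n^{-1}u+\alpha^2u^\top\Xi_nu=q^\top A^{-1}q .
\]
With $\lambda=\lambda_n(\theta)$ and $h=\Delta_n$, we have
\[
    q=\varphi_n(\theta)+h_1+(\alpha_0-\alpha)h_2,\qquad
    A\lambda=\varphi_n(\theta)+\alpha^2h_3\lambda,\qquad
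    \lambda^\top\varphi_n(\theta)=Q_n^*(\theta).
\]
Substituting these into \eqref{eq:square} gives the claim.
\qed

\subsection{Proof of Lemma \ref{lem:clt}}

\paragraph{Reduction to a quadratic form.}
Fix $v=(v_1^\top,v_2^\top,v_3^\top)^\top\in\bbR^{2d_\mu+d_\mu^2}$.
By \eqref{eq:Xi},
\[
    v^\top T_n=n^{-1}(g^\top\bm Y_n+\bm Y_n^\top\Lambda\bm Y_n)-v_1^\top P_n\beta_0,
\]
where $g=\bm Z_nv_1+(\Gobs)^\top\bm Z_n(v_2-\alpha_0v_1)$ and $\Lambda$ is diagonal with entries $v_3^\top\vect(C_j)$.
Both have bounded entries by Assumption \ref{as:bound}, which also gives $m=O(n)$.
Since $\bm Y_n=\bm M_n(\bm X_n\beta_0+\bm\varepsilon_n)$, the moments $\bbE[Y_j^2]$ are bounded, and so is $\bbE[T_n]$.
Moreover,
\[
    W\coloneqq\sqrt n\,v^\top\Delta_n=n^{-1/2}\left(a^\top\bm\varepsilon_n+\bm\varepsilon_n^\top B\bm\varepsilon_n-\bbE[\bm\varepsilon_n^\top B\bm\varepsilon_n]\right).
\]
Here $a=\bm M_n^\top(g+2\Lambda\bbE[\bm Y_n])$ has bounded entries, and $B=(b_{ij})=\bm M_n^\top\Lambda\bm M_n$ is symmetric with $\|B\|_\infty\le c$.

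Let $s_n^2=\Var(W)$, so that $s_n^2\to v^\top\Sigma v$, and let $\chi_n(t)=\bbE[e^{\ii tW}]$.
It suffices to prove that
\begin{align}\label{eq:ode}
    \chi_n'(t)+ts_n^2\chi_n(t)\to0\quad\text{uniformly in }t\in[0,1].
\end{align}
Indeed, multiplying by $e^{s_n^2t^2/2}$ and integrating gives $\chi_n(1)\to e^{-v^\top\Sigma v/2}$.
As $v$ is arbitrary, L\'evy's continuity theorem then applies.

\paragraph{Leaving one error out.}
Set $\varepsilon_0=1$, $b_{i0}=a_i$, and $\eta_{ij}=\varepsilon_i\varepsilon_j-\bbE[\varepsilon_i\varepsilon_j]$.
Let $\tilde b_{ij}=b_{ij}$ if $j\in\{0,i\}$, and $\tilde b_{ij}=2b_{ij}$ otherwise.
For $i\in[n]$, define
\[
    \xi_i=n^{-1/2}\sum_{j=0}^nb_{ij}\eta_{ij},\qquad
    \delta_i=n^{-1/2}\sum_{j=0}^n\tilde b_{ij}\eta_{ij},\qquad
    V=\sum_{i\in[n]}\xi_i\delta_i .
\]
Then $W=\sum_i\xi_i$, the difference $W-\delta_i$ does not involve $\varepsilon_i$, and $\xi_i$ has mean zero given the errors other than $\varepsilon_i$.
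Therefore
\[
    \bbE[Wf(W)]=\sum_{i\in[n]}\bbE\left[\xi_i\{f(W)-f(W-\delta_i)\}\right]
\]
for $f(w)=w$ and for $f(w)=e^{\ii tw}$.
The first choice gives $s_n^2=\bbE[V]$.
The second, together with $|1-e^{-\ii x}-\ii x|\le2|x|\min(1,|x|)$, gives for $t\in[0,1]$
\begin{align}\label{eq:stein}
    |\chi_n'(t)+ts_n^2\chi_n(t)|\le\bbE\bigl|V-\bbE[V]\bigr|+2\sum_{i\in[n]}\bbE\left[|\xi_i\delta_i|\min(1,|\delta_i|)\right].
\end{align}

\paragraph{Truncation.}
Write $V=\sum_\tau w_\tau U_\tau$, where $\tau=(i,j,k)$, $w_\tau=b_{ij}\tilde b_{ik}/n$, and $U_\tau=\eta_{ij}\eta_{ik}$.
Since $a$ is bounded and $B$ has bounded row and column sums, $\sum_\tau|w_\tau|\le c$, and the same sum over those $\tau$ that contain a given nonzero index is at most $c/n$.
Since $|U_\tau|\le c(1+\varepsilon_i^4+\varepsilon_j^4+\varepsilon_k^4)$, Assumption \ref{as:error} gives
\[
    \kappa_n\coloneqq\max_\tau\bbE\left[|U_\tau|\bm1\{|U_\tau|>n^{1/4}\}\right]\to0 .
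\]
The variables $U_\tau$ and $U_{\tau'}$ are independent unless $\tau$ and $\tau'$ share a nonzero index.
Hence $\sum_\tau w_\tau U_\tau\bm1\{|U_\tau|\le n^{1/4}\}$ has variance at most $cn^{1/2}/n$, and the first term on the right of \eqref{eq:stein} is at most $c(n^{-1/4}+\kappa_n)$.
The second term is at most $2\sum_\tau|w_\tau|(n^{1/4}\bbE|\delta_i|+\kappa_n)$, which obeys the same bound because $\bbE|\delta_i|\le cn^{-1/2}$.
This proves \eqref{eq:ode}.
\qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Orders of magnitude.}
Write Lemma \ref{lem:decomp} as $Q_n=Q_n^*+L_n+R_n$, where $L_n(\theta)=\ell_n(\theta;\Delta_n)$.
All bounds below are uniform over a fixed cube containing $\Theta$.
The functions $\varphi_n$ and $\bbE[A_n]$ are polynomials in $\theta$ of degree at most two with bounded coefficients.
Since $\Xi_n$ is positive semidefinite, the operator norms of $\Psi_n$ and $\Psi_n^*$ are at most that of $\Omega_n$.
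By the rule $\partial(A^{-1})=-A^{-1}(\partial A)A^{-1}$, the functions $\lambda_n$ and $Q_n^*$ and their first three derivatives are bounded, and $\partial_\alpha\Psi_n=O_P(1)$.
Now $\ell_n$ and $r_n$ are linear in $h$, and $\Delta_n=O_P(n^{-1/2})$ by Lemma \ref{lem:clt}.
Thus
\begin{align}\label{eq:orders}
    L_n,\ \partial_\theta L_n,\ \partial_{\theta\theta^\top}L_n=O_P(n^{-1/2}),
    \qquad R_n,\ \partial_\theta R_n=O_P(n^{-1}).
\end{align}

\paragraph{Consistency.}
In both cases of Assumption \ref{as:foc}, $\partial_\theta Q_n^*(\theta_n^*)=\bm0$.
As $Q_n^*$ is quadratic in $\beta$, Assumption \ref{as:ident}(i) yields
\begin{align}\label{eq:beta}
    Q_n^*(\alpha_n^*,\beta)-Q_n^*(\theta_n^*)=\|P_n(\beta-\beta_n^*)\|^2_{\Psi_n^*(\alpha_n^*)}\ge c_\beta\|\beta-\beta_n^*\|^2 .
\end{align}
In particular, $\inf_\beta Q_n^*(\alpha_n^*,\beta)=Q_n^*(\theta_n^*)$.
By \eqref{eq:orders} and $Q_n(\hat\theta_n)\le Q_n(\theta_n^*)$, we have $Q_n^*(\hat\theta_n)\le Q_n^*(\theta_n^*)+o_P(1)$.
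Assumption \ref{as:ident}(ii) therefore gives $\hat\alpha_n-\alpha_n^*=o_P(1)$.
Since $\partial_\alpha Q_n^*$ is bounded, it follows that $Q_n^*(\alpha_n^*,\hat\beta_n)\le Q_n^*(\theta_n^*)+o_P(1)$, and \eqref{eq:beta} gives $\hat\beta_n-\beta_n^*=o_P(1)$.

\paragraph{Asymptotic normality.}
By consistency, case (a) of Assumption \ref{as:foc} implies case (b).
Expand the gradient of $Q_n^*+L_n$ around $\theta_n^*$, and use \eqref{eq:J} and \eqref{eq:orders}.
With probability tending to one,
\[
    \bm0=\partial_\theta Q_n(\hat\theta_n)=\calJ_n\Delta_n+\tilde H_n(\hat\theta_n-\theta_n^*)+O_P(n^{-1}),
\]
where $\tilde H_n$ is the average of $\partial_{\theta\theta^\top}(Q_n^*+L_n)$ over the segment from $\theta_n^*$ to $\hat\theta_n$.
Consistency, the bound on the third derivatives of $Q_n^*$, and \eqref{eq:orders} give $\tilde H_n=H_n^*+o_P(1)=H^*+o_P(1)$.
Solving for $\hat\theta_n-\theta_n^*$ gives the linear representation, and Lemma \ref{lem:clt} and Slutsky's theorem give the limit.
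\qed

\end{document}
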